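# The Price of Persuasion: Optimal Regret for Explainable Recommendation with Sparse and Delayed Public Tags

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Online learning; Incentivized exploration

**Abstract.** An online explainable recommendation system must explore uncertain items and also persuade users to accept them. These goals conflict because the tags behind its explanations are public, whereas standard methods for incentivizing exploration hide past feedback. We determine the cost of this conflict in a latent factor model with Bayesian users. Clicks are private, and each consumed item is tagged with probability $p$ after a delay of $\tau$ rounds. When tags cover all relevant features and users share a direction of taste, the optimal long-run regret per round is $\tau^{-1}e^{-\Theta(\Psi)}$, where $\Psi$ equals $\min\{p^{-1/2},\tau^{1/3}\}$ up to explicit logarithmic terms. Thus any fixed tagging rate and delay force linear regret. Square-root regret over $T$ rounds needs polynomial sparsity or polynomial delay if only one is present, but $p\approx\log^{-2}T$ and $\tau\approx\log^3T$ together give polylogarithmic regret. When users also value linearly independent features that tags cannot describe, the exponent becomes $\sqrt\tau+\log(1/p)$. The upper bounds come from a policy that censors no tags and explains itself by publishing its estimates with near-ties rounded to ties.

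## 1. Introduction

Explainable recommendation systems (ERSs) attach reasons, often tags written by earlier users, to the items they recommend. Liang et al. [12] introduced an online setting for such systems. Clicks and tags are generated from partly shared latent vectors, tags are sparse and delayed, and the system must explore. One stated goal of the explanations is *persuasiveness*: users should be convinced to accept the recommendation.

Their regret analysis, however, takes acceptance for granted. Suppose that the first few tags of a good movie are unfavorable. The system would like to try it again, but a user who has read those tags may decline. If everyone declines, the mistake is never corrected. This raises two problems.

**Problem 1:** Can a persuasive ERS achieve sublinear regret when its tags are public?

Without public feedback, a system can hide rare exploratory recommendations among many exploitative ones [13]. One might expect this to survive a small leak, since the system still knows far more than any user.

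**Problem 2:** How does the best achievable regret depend on the sparsity and delay of the tags?

Sparsity and delay are obstacles to estimation. They also preserve the informational advantage on which persuasion depends.

We answer both problems. For a tagging probability $p\in(0,1]$ and an integer delay $\tau\ge1$, define

$$\ell=\log\Big(e+\frac1{p\tau^{2/3}}\Big),\qquad \Psi=\min\big\{p^{-1/2},\ \ell+(\tau\ell)^{1/3}\big\},\qquad \Psi'=\sqrt\tau+\ell. \tag{1}$$

Our contributions are as follows.

1. If tags cover all relevant features and users share a direction of taste, every persuasive policy has regret at least $c(T/\tau)e^{-C\Psi}$ (Theorem 2). The answer to Problem 1 is therefore negative for every fixed $p$ and $\tau$.
2. We construct a persuasive policy, TREX (Tie-Rounding EXplanations), with regret at most $C(T/\tau)e^{-c\Psi}+C(\tau+\ell^2)$ for every finite set of users and items (Theorem 1).
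3. If users have linearly independent tastes for features that tags cannot describe, both bounds hold with $\Psi'$ in place of $\Psi$. Sparsity is then unnecessary.

Section 2 reviews earlier work, Section 3 presents the model, policy and analysis, and Section 4 concludes. The appendices contain all proofs.

## 2. Related Work

### 2.1. Explainable Recommendation Systems

Vig et al. [18] developed tag-based explanations, and Bilgic and Mooney [5] distinguished explanations that promote an item from those that help users judge it. McInerney et al. [15] combined explanations with bandit exploration. Liang et al. [12] supplied the reward model that we use, including its shared and private features. These online models do not require acceptance to be rational, so they do not address Problem 1.

### 2.2. Incentivized Exploration

#### *2.2.1. Models with Controlled Disclosure*

Kremer et al. [11] and Che and Hörner [7] initiated the study of exploration through Bayesian persuasion [10]. Mansour et al. [13] obtained sublinear regret for stochastic rewards. Sellke and Slivkins [17] studied the price of incentives, and Sellke [16] treated linear rewards. Immorlica et al. [9] obtained near-optimal regret by showing each user a preselected part of the history. In all these works the system decides what feedback users see.

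#### *2.2.2. Models with Uncontrolled Disclosure*

If the whole history is public, users act greedily. This can cause linear regret [3], although diverse users can prevent it [4]. Bahar et al. [1, 2] let users observe their neighbors' actions, with two options and deterministic rewards. Immorlica et al. [9] tolerate certain leaks between the groups in their construction. Chakarov et al. [6] go beyond the Bayesian, full-information assumptions of [11].

To our knowledge, the optimal regret under a random and delayed leak of noisy feedback was not known. We borrow the pooling of favorable and unfavorable states from [10, 11] and staged elimination from [8]. Lemma 1 is an elementary analogue of the compatible tubular neighborhoods of stratification theory [14].

## 3. Methodology

### 3.1. Notations and Problem Settings

There are $M$ user types, called users for short, and $N$ items. User $u$ has a known nonzero vector $\theta_u=(m_u,g_u)$. Item $a$ has an unknown vector $x_a=(n_a,h_a)$, and these are independent standard Gaussians. The parts $m_u,n_a\in\mathbb R^d$ are shared with the tags, and $g_u,h_a$ are private. The mean reward is

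$$f_{u,a}=m_u^\top n_a+g_u^\top h_a .$$

Option $0$ means taking no item, and $f_{u,0}=0$.

In round $t$ a new person of type $u_t$ arrives. The sequence is fixed, and every type appears in any $B$ consecutive rounds. The system recommends $a_t\in\{0,\dots,N\}$ and may attach any message. If $a_t\ne0$, two kinds of feedback arise:

- The system immediately and privately sees a *click* $f_{u_t,a_t}+\mathcal N(0,1)$.
- An independent coin lands heads with probability $p$, in which case the user writes a *tag report* $n_{a_t}+\mathcal N(0,I_d)$.

All noises are independent. A report is the explanation reward of [12] for $d$ orthonormal tag vectors, with the known user term subtracted.

The option $a_s$ and its report, if any, become public in round $s+\tau$. Let $\mathcal P_t$ be the public record in round $t$. A policy is **persuasive** if

$$\mathbb E\big[f_{u_t,a_t}-f_{u_t,b}\mid \mathcal P_t,\ a_t,\ \text{message}\big]\ge0\quad\text{for all }t\text{ and all options }b. \tag{2}$$

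This is Bayesian incentive compatibility [11, 13] for users who also read the public record. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\big(\max_b f_{u_t,b}-f_{u_t,a_t}\big),$$

and $R^*(T)$ is its infimum over persuasive policies.

An instance is **fully shared** if all $g_u=0$, and **private** if the $g_u$ are linearly independent. Only the lower bound uses the following condition. It holds, for example, if the $m_u$ are nonzero with nonnegative entries.

**Assumption 1.** Some $q\in\mathbb R^d$ satisfies $m_u^\top q>0$ for all $u$.

Constants $c,C>0$ may change from line to line. They depend on $M,N,B$ and the user vectors, but never on $p,\tau,T$.

Let $F\subseteq\mathbb R^{M\times N}$ be the linear space of possible matrices $f$, and let $D=\dim F$. For options $a\neq b$, the *comparison* $\mathbf e_{u,a,b}\in F$ is the unit vector for which $\langle\mathbf e_{u,a,b},f\rangle$ is a fixed positive multiple of $f_{u,a}-f_{u,b}$. Let $\mathcal W$ be the finite family of subspaces spanned by comparisons, including $\{0\}$. We write $P_W$ for the orthogonal projection onto $W$.

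### 3.2. TREX

TREX works in stages. In each it refines an estimate of $f$, publishes a rounded version, and recommends whatever the user then believes is best. The rounding cells are lopsided, so an announced tie slightly favors one chosen pair $(u,a)$ with $a\ne0$, the *target*. Targets cycle through all $MN$ pairs.

Let $\Phi=\Psi$, or $\Phi=\Psi'$ for a private instance. Set

$$\nu=\max\{\tau,\lceil\ell^2\rceil\},\qquad L=c_2\Phi,\qquad J=1+\Big\lfloor\frac{L}{6\log(1/\delta)}\Big\rfloor,$$

$$\nu_j=\nu\delta^{-2j},\qquad w_j=\Gamma\sqrt{L/\nu_j},\qquad q_j=\big\lfloor \delta^{2MN}\nu_j/(BN)\big\rfloor .$$

The analysis fixes constants $\delta,\Gamma,c_1,c_2,L_0$ in this order. We assume $L\ge L_0$ and treat bounded $L$ in Appendix F. Stage $j=0,\dots,J-1$ lasts $\nu_j$ rounds, and stage $J$ lasts forever. Note that $w_{j+1}=\delta w_j$.

#### *3.2.1. Phase 1: Online Learning*

Each user has a set $A_j(u)$ of *active* options, and $A_0(u)$ contains all options. For a family $A$ of such sets, let $V(A)$ be the span of the comparisons $\mathbf e_{u,a,b}$ with $a,b\in A(u)$. Write $V_j=V(A_j)$, so that $V_0=F$.

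The active entries of $f$ determine $P_{V(A)}f$. Hence we can fix a linear map $\Lambda_A$ into $V(A)$ that reads only active entries and satisfies $\Lambda_Af=P_{V(A)}f$ on $F$. Let $\bar r_j$ contain the average of the first $q_j$ clicks of each pair active in $A_{j-1}$. Starting from $\hat f_0=0$, put

$$\hat f_j=\hat f_{j-1}-P_{V_{j-1}}\hat f_{j-1}+\Lambda_{A_{j-1}}\bar r_j. \tag{3}$$

#### *3.2.2. Phase 2: Online Explanation*

Comparisons can be linearly dependent, so announcing one tie could leak information about another. Property (iii) below prevents this.

**Lemma 1 (Lopsided Windows).** *There are constants $\rho,\beta\in(0,1/2]$ such that, for every target $(u,a)$ and nonzero $W\in\mathcal W$, some Borel set $\Omega_W\subseteq W$ has these properties:*

*(i) It contains the ball of radius $1/4$ about $0$ in $W$ and lies in the ball of radius $2$.*

*(ii) Its centroid has inner product at least $\beta$ with every $\mathbf e_{u,a,b}\in W$.*

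*(iii) If $W'\in\mathcal W$, $W'\subseteq W$, $z\in W$ and $\|P_{W'}z\|\le\rho$, then $z\in\Omega_W$ if and only if $z-P_{W'}z\in\Omega_W$.*

Put $\Omega_{\{0\}}=\{0\}$. Since $\mathcal W$ is finite, some $\kappa\ge1$ satisfies

$$\|P_{W+W'}z\|\le\kappa\big(\|P_Wz\|+\|P_{W'}z\|\big)\quad\text{for all }W,W'\in\mathcal W,\ z\in F. \tag{4}$$

Let $\varepsilon=\min\{\rho/2,1/(32\kappa)\}$ and $\gamma=\varepsilon^D$. Choose $\delta\le\min\{\rho\gamma/6,\beta\gamma/4\}$ with $1/\delta$ an integer.

At scale $w$, put $r_W=w\varepsilon^{D-\dim W}\in[\gamma w,w]$. Say that $W$ *captures* $z$ if $P_Wz\in r_W\Omega_W$. The *rounding* of $z$ is $(W,\,z-P_Wz)$, where $W$ is a capturing subspace of largest dimension.

**Lemma 2 (Cells of the Rounding).** *The rounding $(W,y)$ of $z$ is unique, $\|z-y\|\le2w$, and the following hold.*

*(a) A comparison $\mathbf e\in W$ has $\langle\mathbf e,y\rangle=0$. A comparison $\mathbf e\notin W$ has $|\langle\mathbf e,z\rangle|\ge\gamma w$, and $\langle\mathbf e,y\rangle$ is nonzero with the same sign.*

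*(b) The points with rounding $(W,y)$ are exactly those of $y+r_W\Omega_W$.*

*(c) If $W'\in\mathcal W$, $W'\subseteq W$, $z'-z\in W'$ and $\|P_{W'}z\|,\|P_{W'}z'\|\le\rho\gamma w$, then $z'$ has the same rounding as $z$.*

*Announcement $j$* is the rounding $(W_j,y_j)$ of $\hat f_j$ at scale $w_j$ for the current target. The new active sets are $A_j(u)=\arg\max_b(y_j)_{u,b}$, where option $0$ has value zero.

#### *3.2.3. Phase 3: Online Recommendation*

The message lists all announcements so far. Let $\mathcal I_t$ be generated by these and $\mathcal P_t$. TREX recommends a maximizer of $\mathbb E[f_{u_t,b}\mid\mathcal I_t]$, with deterministic tie-breaking. It therefore satisfies (2) after every history.

#### *3.2.4. Overall Process of TREX*

**Algorithm 1 (TREX).**

1. In every round, recommend as in Phase 3.
2. In stage $0$, all options are tied as long as no report is public. Break these ties by serving each user the $N$ items in rotation.
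3. At the start of stage $j=1,\dots,J$, check that every pair active in $A_{j-1}$ with a nonzero item has at least $q_j$ clicks. If not, stop announcing forever. Otherwise compute (3) and make announcement $j$.
4. If $W_j=\{0\}$, stop announcing forever.

### 3.3. Regret Analysis

Draw in advance a sequence of click noises for each pair, a sequence of report noises for each item, and a coin for each round. Let $\bar\epsilon_j$ contain the averages of the first $q_j$ click noises. Define

$$\xi_j=\hat f_j-f,\qquad X_j=\max_A\|\Lambda_A\bar\epsilon_j\|,\qquad X=w_1+\sum_{j=1}^{J}X_j,\qquad \Delta=\min_{\mathbf e}|\langle\mathbf e,f\rangle|,$$

where the minimum is over comparisons. Let $\mathcal C$ be the event that $X_j\le\delta w_j$ for all $j\le J$. By (3),

$$\xi_j=\xi_{j-1}-P_{V_{j-1}}\xi_{j-1}+\Lambda_{A_{j-1}}\bar\epsilon_j. \tag{5}$$

Since $V_0=F$, each $\xi_j$ with $j\geq1$ depends only on the click noises and earlier active sets. Every announcement also satisfies

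$$\|f-y_j\|\le\|\xi_j\|+2w_j\le2X. \tag{6}$$

**Lemma 3 (Nested Announcements).** *On $\mathcal C$, the spaces $W_j$ and sets $A_j(u)$ decrease with $j$, and $\|\xi_j-\xi_i\|\le4\delta w_i$ for $1\le i<j$. Moreover, let $a\in A_j(u)$, $b\ne a$ and $\mathbf e=\mathbf e_{u,a,b}$.*

*(a) If $b\notin A_j(u)$, then $\langle\mathbf e,f\rangle\ge\gamma w_j/2$.*

*(b) If $b\in A_j(u)$, then $\mathbf e\in W_j$, $|\langle\mathbf e,\xi_j\rangle|\le\delta w_j$ and $|\langle\mathbf e,f\rangle|\le3w_j$.*

Let $\mathcal H_t$ be generated by $\mathcal I_t$, all click noises and all coins. Let $\pi_t$ be the Gaussian density on $F$ obtained by updating the prior with the public reports alone.

**Lemma 4 (Posterior on a Cell).** *Suppose that $\mathcal C$ holds, round $t$ is in stage $j$, and announcement $j$ was made. Given $\mathcal H_t$, the matrix $f$ has density proportional to $\pi_t$ on the cell $y_j-\xi_j+r_{W_j}\Omega_{W_j}$, with respect to Lebesgue measure on its affine span.*

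**Lemma 5 (Steering).** *There are events $\mathcal G\subseteq\mathcal C$ and $\mathcal K$ such that, with $Z=X\,\mathbf 1_{\mathcal G^c}\mathbf 1\{\Delta\le2X\}$,*

$$\mathbb EZ\le Cw_1^2e^{-L/3},\qquad \mathbb P(\mathcal K)\le Cw_1e^{-L/6},$$

*and the following holds outside $\mathcal K$. If $W_1\neq\{0\}$, announcement $j<J$ is made, and its target $(u,a)$ has $a\in A_j(u)$, then $u$ receives $a$ at every visit in stage $j$.*

**Theorem 1 (Regret of TREX).** *For every instance and all $p,\tau,T$, TREX is persuasive and*

$$R(T)\le C\,\frac T\tau\,e^{-c\Psi}+C(\tau+\ell^2).$$

*For private instances, $\Psi$ can be replaced by $\Psi'$.*

We next show that no persuasive policy does substantially better.

**Lemma 6 (Cost of Early Reports).** *Let Assumption 1 hold, $T\ge C\tau$ and $1\le k\le\tau$. If $k=1$ or the instance is fully shared, every persuasive policy satisfies*

$$R(T)\ge c\,\frac Tk\ \mathbb P\big(\mathrm{Bin}(\tau,p)\ge k\big)\,e^{-C\sqrt{\tau/k}}.$$

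**Theorem 2 (Price of Persuasion).** *Let Assumption 1 hold. Put $\Phi=\Psi$ for a fully shared instance and $\Phi=\Psi'$ for a private instance. For all $p,\tau$ and $T\ge C\tau$,*

$$c\,\frac T\tau\,e^{-C\Phi}\ \le\ R^*(T)\ \le\ C\,\frac T\tau\,e^{-c\Phi}+C(\tau+\ell^2).$$

*The lower bound with $\Psi'$ holds for arbitrary $g_u$.*

Three conclusions follow under Assumption 1.

First, $R^*(T)=\Theta(T)$ for every fixed $p$ and $\tau$. Without (2), ordinary bandit algorithms have sublinear regret, so the linear term is entirely the price of persuasion.

Second, neither sparsity nor delay is very effective alone in a fully shared instance. For constant $p$ and $\tau\le\sqrt T$, we have $R^*(T)=\Theta(T/\tau)$. For constant $\tau$, Lemma 6 gives $R^*(T)=\Omega(pT)$. Regret $O(\sqrt T)$ thus requires $\tau=\Omega(\sqrt T)$ in the first case and $p=O(T^{-1/2})$ in the second.

Third, their combination produces a sharp transition. Substituting $p=(\log T)^{-\alpha}$ and $\tau=\lceil(\log T)^{\alpha'}\rceil$ into Theorem 2 gives Table 1.

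**Table 1.** Optimal regret for fixed $\alpha,\alpha'\ge0$.

| Instance | $R^*(T)=O\big((\log T)^{\alpha'}\big)$ | $R^*(T)=T^{1-o(1)}$ |
|---|---|---|
| Fully shared | $\alpha>2$ and $\alpha'>3$ | $\alpha<2$ or $\alpha'<3$ |
| Private | $\alpha'>2$ | $\alpha'<2$ |

### 3.4. Discussions

The exponents have an informal explanation. At failure probability $e^{-L}$, a system with $\tau$ clicks locates a tie to within $\sqrt{L/\tau}$. At the same confidence, $k$ public reports tilt the users' log-density with slope up to $\sqrt{kL}$. Steering works when the product is small, that is, when $L^2k\lesssim\tau$. The typical count $k\approx p\tau$ gives $L\approx p^{-1/2}$, while an unlucky burst of $k\approx L/\ell$ reports gives $L\approx(\tau\ell)^{1/3}$. Private features cap the slope at $\sqrt L$, which gives $L\approx\sqrt\tau$.

Assumption 1 cannot simply be dropped. With one item and two users of opposite taste, one of them is always willing to try it, so it is learned without persuasion. Public view counts, in contrast, are not the cause of linear regret. Appendix H also gives a linear lower bound when users see only the reports.

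## 4. Conclusion and Future Work

We have determined the long-run regret of persuasive recommendation under sparse and delayed public tags, up to constants in the prefactor and exponent. Public tags make some mistakes permanent, but modest sparsity and delay together make such mistakes very rare.

Several limitations remain. Unlike [12], we take user and tag vectors as known. Our constants can grow very quickly with $M$ and $N$. We assume exactly Bayesian users and do not claim that their posterior means can be computed efficiently. Removing these restrictions and treating random delays are natural next steps.

## A. Proof of Lemma 1 (Lopsided Windows)

Let $v\in F$ be the reward matrix generated by $x_a=\theta_u$ and all other item vectors zero, scaled to norm $1/2$. Then $\langle\mathbf e_{u,a,b},v\rangle>0$ for every $b\ne a$. Let $\chi$ be the indicator of the unit ball of $W$ centered at $P_Wv$. It satisfies (iii) for $W'=W$ at any radius $s_0\le1/4$.

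We modify $\chi$ for $k=\dim W-1,\dots,1$. All subspaces below belong to $\mathcal W$ and lie in $W$. Suppose that (iii) holds at radius $s$ for all dimensions above $k$, and put $s'=s/(2\kappa)$.

*Observation.* Suppose that $\dim W'=k$, $\dim W''\ge k$, $W''\ne W'$, and $\|P_{W'}z\|,\|P_{W''}z\|\le s'$. Then $\chi(z)=\chi(z-P_{W'}z)$. Indeed, $V=W'+W''$ has dimension above $k$. By (4), both points have $V$-component of norm at most $s$. Their components orthogonal to $V$ agree, so (iii) for $V$ applies.

Define $\chi'(z)=\chi(z-P_{W'}z)$ if some $k$-dimensional $W'$ has $\|P_{W'}z\|\le s'$, and $\chi'(z)=\chi(z)$ otherwise. By the observation, $\chi'$ is well defined and agrees with $\chi$ wherever $\|P_{W''}z\|\le s'$ for some $W''$ of dimension above $k$. Thus (iii) persists at radius $s'$ in those dimensions, and it holds in dimension $k$ by construction.

The displacements sum to at most $s_0$. The final set therefore lies between the balls of radii $1\pm s_0$ about $P_Wv$, which gives (i). Its centroid tends to $P_Wv$ as $s_0\to0$, and $\langle\mathbf e,P_Wv\rangle=\langle\mathbf e,v\rangle$ for $\mathbf e\in W$. This gives (ii) for small $s_0$. There are finitely many targets and subspaces, so $\rho$ and $\beta$ can be chosen uniformly. ∎

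## B. Proof of Lemma 2 (Cells of the Rounding)

Write $r=r_W$, so that $\|z-y\|=\|P_Wz\|\le2r$. If $W'\in\mathcal W$ and $W'\not\subseteq W$, then $W+W'$ does not capture $z$. Lemma 1(i) gives $\|P_{W+W'}z\|\ge r/(4\varepsilon)\ge8\kappa r$, and (4) gives

$$\|P_{W'}z\|\ge6r. \tag{7}$$

This rules out a second capturing subspace of the same dimension. Taking $W'$ to be the line through $\mathbf e$ proves (a).

For (b), any point with rounding $(W,y)$ lies in $y+r\Omega_W$. Conversely, let $z'$ lie in this set, and let $V$ be the subspace in its rounding. Since $W$ captures $z'$, we have $r_V\ge r$, and (7) for $z'$ forces $W\subseteq V$. If $V\ne W$, then $\|P_Wz\|,\|P_Wz'\|\le2r\le\rho r_V$. Lemma 1(iii) then shows that $V$ also captures $z$, a contradiction.

For (c), Lemma 1(iii) gives $P_Wz'\in r\Omega_W$, and (b) applies. ∎

## C. Proof of Lemma 3 (Nested Announcements)

On $\mathcal C$, equation (5) gives

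$$\|P_{V_{j-1}}\xi_j\|\le\delta w_j. \tag{8}$$

Suppose that $A_j\subseteq A_{j-1}$, which holds for $j=1$. Then $V_j\subseteq V_{j-1}$, so (5) and (8) give $\|\xi_{j+1}-\xi_j\|\le2\delta w_j$. Hence $\|y_{j+1}-\hat f_j\|\le4\delta w_j<\gamma w_j$. By Lemma 2(a), every comparison outside $W_j$ has the same nonzero sign at $y_j$ and $y_{j+1}$. It follows that $W_{j+1}\subseteq W_j$ and $A_{j+1}\subseteq A_j$. This completes the induction, and summing the increments gives $\|\xi_j-\xi_i\|\le4\delta w_i$.

For (a), let $i\le j$ be the first index with $b\notin A_i(u)$. Then $\mathbf e\in V_{i-1}$ and $\langle\mathbf e,y_i\rangle>0$. Lemma 2(a) and (8) give $\langle\mathbf e,f\rangle\ge(\gamma-\delta)w_i\ge\gamma w_j/2$.

For (b), we have $\langle\mathbf e,y_j\rangle=0$, so $\mathbf e\in W_j$. Also $\mathbf e\in V_{j-1}$, so (8) and $\|\hat f_j-y_j\|\le2w_j$ give the two bounds. ∎

## D. Proof of Lemma 4 (Posterior on a Cell)

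Fix the coins and click noises in $\mathcal C$. These are independent of the item vectors and report noises. Fix also a value $\mathfrak h$ of the discrete history, consisting of $(W_i,A_i)_{i\le j}$ and the recommendations before $t$.

These data determine $\xi_1,\dots,\xi_j$ and the number $k_a$ of public reports on each item. Let $Y$ collect the first $k_a$ reports on each item $a$. The conditional density of $f$ given $Y$ is $\pi_t$, and whether $\mathfrak h$ occurs is a function of $(f,Y)$.

On $\mathfrak h$ we have $y_i=P_{W_i^\perp}(f+\xi_i)$. Since $W_j\subseteq W_i$, knowing all announcements is equivalent to knowing $P_{W_j^\perp}f$. It remains to identify the points $f'\in f+W_j$ for which $(f',Y)$ also produces $\mathfrak h$.

By Lemma 2(b), every such point lies in the stated cell. Conversely, let $f'$ lie in the cell. For $i<j$, Lemma 3 gives

$$\|P_{W_j}(f'+\xi_i)\|\le2w_j+4\delta w_i\le6\delta w_i\le\rho\gamma w_i,$$

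and the same holds for $f$. By Lemma 2(c), $f'+\xi_i$ and $f+\xi_i$ have the same rounding. For $i=j$ this follows from Lemma 2(b). Recommendations and stopping decisions are functions of the announcements and public record, so induction over rounds shows that $(f',Y)$ produces $\mathfrak h$. Fubini's theorem now gives the conditional density. ∎

## E. Proof of Lemma 5 (Steering)

**The good event.** Since $\tau,\ell^2\le\nu$, we have $\Psi\le2(\nu\ell)^{1/3}\le2\sqrt\nu$ and $\Psi'\le2\sqrt\nu$. Large $L_0$ therefore ensures $q_j\ge c\nu_j\ge1$. For large $\Gamma$, Gaussian tail and moment bounds give

$$\mathbb P(\mathcal C^c)\le CJe^{-L},\qquad \mathbb EX^4\le Cw_1^4.$$

Put $K_j=c_1\nu_j/L^2$, which is at least $1$ for small $c_2$. Let $\eta_a(k)$ be the sum of the first $k$ report noises of item $a$. We define an event $\mathcal T$ with $\mathbb P(\mathcal T^c)\le CJe^{-L}$.

*Case $\Phi=\Psi$.* Require, for every $j\le J$ and every $a$, that the first $2\nu_j$ coins contain at most $K_j$ heads and that $\max_{k\le K_j}\|\eta_a(k)\|\le C\sqrt{K_jL}$. The Gaussian maximal inequality handles the second requirement. For the first, (1) gives

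$$p\Psi^2\le\min\Big\{1,\frac{4\ell^2}{e^\ell-e}\Big\}\le Ce^{-\ell/2},\qquad \ell K_j\ge\frac{c_1L}{8c_2^3}.$$

For small $c_2$, Chernoff's bound on the failure probability is therefore

$$(2epL^2/c_1)^{K_j}\le e^{-\ell K_j/2}\le e^{-L}.$$

*Case $\Phi=\Psi'$.* Require $\|\eta_a(k)\|\le C\sqrt{kL}$ for all $a$ and $k\le2\nu_J$. Here $\nu\le2(L/c_2)^2$, so $2\nu_J\le e^L$ for large $L_0$, and a union bound suffices.

Let $\mathcal G=\mathcal C\cap\mathcal T\cap\{\|x\|\le2\sqrt L\}$, where $x$ collects the item vectors. The event $\Delta\le s$ is a finite union of slabs of width $O(s)$. Integrating $1$ and $e^{\|x\|^2/4}$ over these slabs gives

$$\mathbb P(\Delta\le s)\le Cs,\qquad \mathbb P\big(\Delta\le s,\ \|x\|>2\sqrt L\big)\le Cse^{-L}. \tag{9}$$

The vector $x$ is independent of $(X,\mathcal C,\mathcal T)$. Hence (9) and Cauchy–Schwarz give

$$\mathbb EZ\le C\,\mathbb E\big[X^2\mathbf 1_{(\mathcal C\cap\mathcal T)^c}\big]+Ce^{-L}\,\mathbb EX^2\le Cw_1^2e^{-L/3}.$$

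**Flatness of the posterior.** The density $\pi_t$ is a product over items. After $k$ reports on item $a$, the covariance of $x_a$ is $\mathrm{diag}(I/(1+k),I)$. The precision of column $a$ of $f$, on its support, thus has norm at most $C(1+k)$. In a private instance it has norm at most $C$, because the Gram matrix of the $g_u$ is positive definite.

The Mahalanobis distance of the true $x_a$ from its posterior mean is at most $\|x_a\|+\|\eta_a(k)\|/\sqrt{1+k}$. Passing to a linear image cannot increase this distance. On $\mathcal G$, in either case and throughout stage $j<J$, we obtain

$$\|\nabla^2\log\pi_t\|\le CK_j,\qquad \|\nabla\log\pi_t(f)\|\le C\sqrt{K_jL}.$$

The cell of Lemma 4 contains $f$ and has diameter at most $4w_j$. So $\log\pi_t$ varies on it by at most

$$Cw_j\sqrt{K_jL}+Cw_j^2K_j\le C\Gamma\sqrt{c_1}+C\Gamma^2c_1,$$

with $C$ independent of $c_1,c_2$. Choose $c_1$ so small that the posterior mean is within $\beta r_{W_j}/2$ of the centroid of the cell.

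**The user's preference.** Work on the $\mathcal I_t$-measurable event that the hypotheses of the lemma on $W_1$, announcement $j$ and its target hold. Let $\mathbf e=\mathbf e_{u,a,b}$ with $b\ne a$. If $b$ is active, then on $\mathcal G$, Lemmas 1(ii), 3(b) and 4 give

$$\mathbb E[\langle\mathbf e,f\rangle\mid\mathcal H_t]\ge\beta r_{W_j}/2-\delta w_j\ge c_0w_j,\qquad c_0=\beta\gamma/4.$$

If $b$ is inactive, Lemma 3(a) gives the same bound. Off $\mathcal G$, the conditional mean is at least $-2X$, by (6) and $\langle\mathbf e,y_j\rangle\ge0$. Also, $W_1\ne\{0\}$ and (6) imply $\Delta\le2X$. In all cases the conditional mean is therefore at least $c_0w_j-3Z$. The tower property gives

$$\mathbb E[\langle\mathbf e,f\rangle\mid\mathcal I_t]\ge c_0w_j-3\,\mathbb E[Z\mid\mathcal I_t].$$

Let $\mathcal K=\{\sup_t\mathbb E[Z\mid\mathcal I_t]\ge c_0w_J/3\}$. Outside $\mathcal K$, item $a$ is the user's unique best option. Since $w_J\ge w_1e^{-L/6}$, Doob's inequality gives $\mathbb P(\mathcal K)\le C\,\mathbb EZ/w_J\le Cw_1e^{-L/6}$. ∎

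## F. Proof of Theorem 1 (Regret of TREX)

Let $\mathcal Q$ be the event that $\nu=\tau$ or the first $\nu$ coins are all tails. On $\mathcal Q$, the rotation in stage $0$ is completed and announcement $1$ is made. If $\nu>\tau$, then $\nu\le2\ell^2$ and $\Phi\le3\ell$. Since $p\le1/(e^\ell-e)$, small $c_2$ gives

$$\mathbb P(\mathcal Q^c)\le\min\{1,p\nu\}\le Ce^{-L}/\nu. \tag{10}$$

On $\mathcal Q\cap\mathcal G\cap\mathcal K^c$, the check in step 3 never fails. For $j\le MN$, stage $0$ already supplies $q_j$ clicks. For $j>MN$, a pair active in $A_{j-1}$ was the target in one of the preceding $MN$ stages, and was active then by Lemma 3. By Lemma 5 it received at least $\lfloor\nu_{j-MN}/B\rfloor\ge q_j$ clicks.

Let $b_t$ be the lowest-numbered option that is currently active for $u_t$. It is $\mathcal I_t$-measurable, so by Phase 3 the expected regret of $a_t$ is at most that of $b_t$. In stage $j\ge1$, we bound the regret of $b_t$ on four events.

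- On $\mathcal Q\cap\mathcal G\cap\mathcal K^c$, it is at most $Cw_j\mathbf 1\{\Delta\le3w_j\}$ by Lemma 3. It is zero if announcements ended with some $W_i=\{0\}$.
- On $\mathcal Q\cap\mathcal G\cap\mathcal K$, it is at most $Cw_1$ by Lemma 3.
- On $\mathcal Q\cap\mathcal G^c$, it is at most $CX\mathbf 1\{\Delta\le2X\}=CZ$ by (6).
- On $\mathcal Q^c$, which is independent of $f$, it is at most $2\|f\|$.

By (9), (10) and Lemma 5, the expected regret in such a round is at most $Cw_j^2+Cw_1^2e^{-L/6}$. Each round of stage $0$ costs at most $C$. Using $\nu_jw_j^2=\Gamma^2L$, $J\le CL$ and $w_J\le Cw_1e^{-L/6}$, we get

$$R(T)\le C\nu+CL^2+CT\,\frac L\nu\,e^{-L/6}\le C(\tau+\ell^2)+C\,\frac T\tau\,e^{-c\Phi}.$$

Finally, suppose that $c_2\Phi<L_0$. It suffices to prove $R(T)\le C\nu+CT/\nu$. Run TREX with $L=L_0$ and $J=1$. If $q_1=0$, then $\nu$ is bounded, and making no announcement gives $R(T)\le CT$. Otherwise (6), (9) and $\mathbb P(\mathcal Q^c)\le C/\nu$ bound the expected regret of $b_t$ after stage $0$ by $C\,\mathbb EX^2+C/\nu\le C/\nu$. ∎

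## G. Proof of Lemma 6 (Cost of Early Reports)

Here we index the coins by the successive servings of each item. Put $Q=3\tau$ and define:

- $\mathcal E$, the event that the first $\tau$ coins of item $1$ contain at least $k$ heads;
- $S$, the sum of the first $k$ entries in the pre-drawn sequence of reports on item $1$;
- $H$, the event that item $1$ is served at least $Q$ times by round $T$;
- $f^*=\max_uf_{u,1}$, with positive and negative parts $f^*_+$ and $f^*_-$.

The event $\mathcal E$ is independent of $(x,S)$.

**Step 1: Summing the persuasion constraints.** Let $U$ count the servings of item $1$ made while its public serving count lies in $[\tau,3\tau)$. At the $i$-th serving, this count is between $i-\tau$ and $i-1$. Hence $U\le3\tau$ always, and $U\ge\tau$ on $H$.

In the counted rounds, $\mathbf 1_{\mathcal E}$ and $S\mathbf 1_{\mathcal E}$ are public. Summing (2) with $b=0$ over these rounds gives $\mathbb E[f^*U\mid S,\mathcal E]\ge0$. Therefore

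$$\mathbb E[f^*_-\mathbf 1_H\mid S,\mathcal E]\le3\,\mathbb E[f^*_+\mid S]. \tag{11}$$

**Step 2: Bad reports force abandonment near a tie.** Put $s=(1+k)^{-1/2}$ and $\bar n=S/(1+k)$. Write $(m_u,\sqrt2g_u)=\sigma_u\omega_u$ with $\sigma_u>0$ and $\|\omega_u\|=1$. Since $k=1$ or all $g_u=0$, conditionally on $S$ we have

$$f_{u,1}=s\sigma_u(\omega_u^\top\zeta-b_u),\qquad b_u=-\frac{m_u^\top\bar n}{s\sigma_u},\qquad \zeta\sim\mathcal N(0,I).$$

Let $b=\min_ub_u$, attained at $u_*$. Put $\lambda=\lambda_0(Q/k)^{1/4}$ for a large constant $\lambda_0$, and condition on a value of $S$ with $b\in[\lambda,2\lambda]$. With $\varphi$ the standard normal density, the bound $\mathbb E(\mathcal N(0,1)-b)_+\le\varphi(b)/b^2$ gives

$$\mathbb E[f^*_+\mid S]\le Cs\,\varphi(b)/b^2.$$

For a constant $K$, let $\mathcal D$ be the event that

- $b-(K+1)/b\le\omega_{u_*}^\top\zeta\le b-K/b$;
- the part of $\zeta$ orthogonal to $\omega_{u_*}$ has norm at most $1$;
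- $f_{u_*,a}\le0$ for all $a\ge2$.

Take $\lambda_0$ large in terms of $K$. Then $\mathbb P(\mathcal D\mid S)\ge c\varphi(b)/b$. On $\mathcal D$, every user with $\omega_u\ne\omega_{u_*}$ has $\omega_u^\top\zeta\le(1-c)b+1\le b-K/b$. Hence $f^*_-\ge csK/b$ on $\mathcal D$. These constants $c$ do not depend on $K$. By (11),

$$\mathbb P(\mathcal D\cap H\mid S,\mathcal E)\le\frac CK\cdot\frac{\varphi(b)}b.$$

Fixing $K$ large gives $\mathbb P(\mathcal D\cap H^c\mid S,\mathcal E)\ge ce^{-C\lambda^2}$.

By Assumption 1, the function $\bar n\mapsto sb$ increases along $-q$ with slope between $c$ and $C$. Every line in this direction through the unit ball of $q^\perp$ thus meets $\{b\in[\lambda,2\lambda]\}$ in an interval of length at least $cs\lambda$, within distance $C\lambda$ of the origin. Since $\bar n\sim\mathcal N(0,\frac k{k+1}I)$, this set has probability at least $cse^{-C\lambda^2}$.

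Put $\mu=(K+1)(\max_u\sigma_u)s/\lambda$ and

$$\mathcal S_u=\{x:\ -\mu\le f_{u,1}\le0,\ \ f_{u,a}\le0\text{ for all }a\ge2\}.$$

Integrating over $S$ and selecting the most likely value of $u_*$, we find a fixed $u$ for which $\mathcal A=\mathcal E\cap\mathcal S_u\cap H^c$ satisfies

$$\mathbb P(\mathcal A)\ge cs\,\mathbb P(\mathcal E)\,e^{-C\lambda^2}. \tag{12}$$

**Step 3: A slightly better item is also abandoned.** Let $v=2\mu\theta_u/\|\theta_u\|^2$. Let $\mathbb P'$ be the law under which $x$ has its prior but the feedback on item $1$ is generated from $x_1+v$.

The event $H^c$ depends on this feedback only through the first $Q$ reports and the first $Q$ clicks of each user. Given $x$ and the coins, the likelihood ratio $d\mathbb P/d\mathbb P'$ of these Gaussian variables has second moment at most $e^{CQ\mu^2}$ under $\mathbb P'$. Cauchy–Schwarz gives

$$\mathbb P(\mathcal A)^2\le\mathbb P'(\mathcal A)\,\mathbb P(\mathcal E)\,\mathbb P(\mathcal S_u)\,e^{CQ\mu^2}.$$

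We have $\mathbb P(\mathcal S_u)\le Cs$ and $\lambda^2+Q\mu^2\le C\sqrt{Q/k}$. So (12) yields $\mathbb P'(\mathcal A)\ge cs\,\mathbb P(\mathcal E)e^{-C\sqrt{Q/k}}$.

On $\mathcal S_u$ we have $v^\top x_1\le0$, so translating $x_1$ by $v$ multiplies the prior density by at least $e^{-\|v\|^2/2}\ge c$. Consequently, under the true law and with probability at least $c\,\mathbb P'(\mathcal A)$, item $1$ beats every other option for user $u$ by at least $\mu$ but is served fewer than $Q$ times. The regret is then at least $\mu(\lfloor T/B\rfloor-Q)$. Since $\mu s\ge c/(k\lambda)$, for $T\ge CQ$ we conclude that

$$R(T)\ge c\,\frac Tk\,\mathbb P(\mathcal E)\,e^{-C\sqrt{Q/k}}. \tag{13}$$

∎

## H. Proof of Theorem 2 (Price of Persuasion)

The upper bound is Theorem 1. Lemma 6 with $k=1$ gives $R(T)\ge cTpe^{-C\sqrt\tau}$. Since $p\ge e^{-\ell}/\tau$, this proves the lower bound with $\Psi'$.

Now let the instance be fully shared. If $p\tau\ge1$, take $k=\lfloor p\tau\rfloor$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, and $\tau/k\le2/p$. If $p\tau<1$, take $k=1$ and use $\sqrt\tau+\log(1/p)\le3p^{-1/2}$. In both cases Lemma 6 gives

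$$R(T)\ge c\,(T/\tau)\,e^{-C/\sqrt p}. \tag{14}$$

If $p\tau^{2/3}\ge1$, then $\Psi=p^{-1/2}$ and we are done. Otherwise take $k=\lceil\tau^{1/3}\ell^{-2/3}\rceil$, so that $k\le\min\{\tau,2\tau^{1/3}\}$. Split the $\tau$ coins into $k$ groups of size at least $\tau/(2k)$. Each group contains a head with probability at least $1-\exp(-p\tau^{2/3}/4)\ge e^{-\ell}/8$. Hence $\mathbb P(\mathrm{Bin}(\tau,p)\ge k)\ge e^{-4k\ell}$.

Since $k\ell\le\ell+(\tau\ell)^{1/3}$ and $\sqrt{\tau/k}\le(\tau\ell)^{1/3}$, Lemma 6 gives

$$R(T)\ge c\,(T/\tau)\,e^{-C(\ell+(\tau\ell)^{1/3})}.$$

Together with (14), this proves the theorem. ∎

**Remark (users who see only reports).** For a fully shared instance and $T\ge C(\tau+1/p)$, bound (14) holds even if the public record contains only the list of published reports on each item.

To see this, put $k=\lceil p\tau\rceil$, $Q'=\lceil k/p\rceil\ge\tau$ and $Q=3Q'$. Let $\mathcal E$ require at least $k$ heads among the first $Q'$ coins of item $1$, and fewer than $24k$ among the first $Q$. The binomial fact above and Markov's inequality give $\mathbb P(\mathcal E)\ge1/2-1/4$.

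Let $U$ count the servings made while item $1$ has between $k$ and $24k-1$ public reports. Then (2) gives $\mathbb E[f^*U\mid S]\ge0$. On $\mathcal E\cap H$ we have $U\ge Q'$. Also, $U$ is at most $\tau$ plus the position of the $24k$-th head. This bound is independent of $(x,S)$ and has mean at most $25Q'$. Thus (11) holds with $100$ in place of $3$. Steps 2 and 3 apply unchanged, and (13) gives (14).
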